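# INEQUALITIES FOR THE MAXIMUM MODULUS OF POLYNOMIALS WITH NO ZEROS IN A DISK: AZIZ'S CONJECTURE IS FALSE, BUT HOLDS FOR $R^n\ge 4k^{2n}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $P$ be a polynomial of degree at most $n$ with no zeros in $|z|<k$, where $k>1$. Aziz conjectured in 1987 that for $R>k^2$ the maximum of $|P|$ on $|z|=R$ is at most $(R^n+k^n)/(1+k^n)$ times its maximum on $|z|=1$. We prove this sharp inequality whenever $R^n\ge4k^{2n}$ or $k^n\le4$, and find its extremal polynomials in these cases. We also show that the conjecture is false in general: for every $k>1$ and all large even $n$, it fails for some $R$ close to $k^2$. In the remaining range we determine the best constant up to a factor $1+1/(4k^n)$. The positive results come from an interpolation formula for entire functions of exponential type.

*Key words and phrases.* Polynomials, maximum modulus, Ankeny–Rivlin inequality, functions of exponential type, interpolation formula.

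*2020 Mathematics Subject Classification.* Primary: 30A10. Secondary: 30C10, 30D15, 41A17.

## 1. Introduction

We write $\mathcal P_n$ for the space of complex polynomials of degree at most $n$, and put $D_k^-:=\{z:|z|<k\}$ and $T_k:=\{z:|z|=k\}$. We also put
$$\|f\|:=\sup_{z\in T_1}|f(z)|,\qquad \|f(R,\cdot)\|:=\sup_{z\in T_R}|f(z)|.$$
Every $P\in\mathcal P_n$ satisfies $\|P(R,\cdot)\|\le R^n\|P\|$ for $R\ge1$. If $P$ has no zeros in $D_1^-$, the theorem of Ankeny and Rivlin [1] gives the sharp bound
$$\|P(R,\cdot)\|\le\frac{R^n+1}{2}\|P\|.\tag{1.1}$$
Boas asked what replaces (1.1) when $P$ has no zeros in $D_k^-$ (see [9]). For $k\ge1$, Aziz and Mohammad [3] obtained the following.

**Theorem 1.1.** *Suppose $P\in\mathcal P_n$ has no zeros in $D_k^-$, $k\ge1$. Then*
$$\|P(R,\cdot)\|\le\Big(\frac{R+k}{1+k}\Big)^n\|P\|,\qquad 1\le R\le k^2,\tag{1.2}$$
$$\|P(R,\cdot)\|\le\frac{(R+k)^n(R^n+1)}{(R+k)^n+(1+Rk)^n}\|P\|,\qquad R>1.\tag{1.3}$$

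Inequality (1.2) is attained by $(z+k)^n$, so the question that remains concerns $R>k^2$. Our starting point is the paper of Wali [14, Theorem 2.3 and Remark 2.4], which extends (1.3) to rational functions with prescribed poles and recovers (1.3) by sending the poles to infinity. No extremal function is given there, and one is led to ask what the true constant is in this limit.

Further bounds, some involving coefficients or the minimum modulus, can be found in [4, 9, 10, 11] and [12, Proposition 3.6]. The expected extremal polynomial for $R>k^2$ is $z^n+k^n$.

**Conjecture** (Aziz [2]). *If $P\in\mathcal P_n$ has no zeros in $D_k^-$, $k>1$, then for $R>k^2$*
$$\|P(R,\cdot)\|\le\frac{R^n+k^n}{1+k^n}\|P\|.\tag{1.4}$$

As far as we know, (1.4) has been established for general $n$ only under additional assumptions on $P$, such as non-negativity of the coefficients (see [2]).

There are related results for entire functions. Put $M_f(y):=\sup_{x\in\mathbb R}|f(x+iy)|$. The next theorem is due to Duffin and Schaeffer [8].

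**Theorem 1.2.** *Suppose $f$ is an entire function of exponential type at most $\sigma$ which is real and bounded on $\mathbb R$. Then $M_f(y)\le M_f(0)\cosh\sigma y$.*

Boas [6] extended (1.1) to functions of exponential type having no zeros in the upper half-plane. We approach (1.4) by replacing the real axis in Theorem 1.2 with another horizontal line.

## 2. Main Results

**Theorem 2.1.** *Let $k>1$ and $R>k^2$, and suppose that*
$$R^n\ge4k^{2n}\qquad\text{or}\qquad k^n\le4.\tag{2.1}$$
*If $P\in\mathcal P_n$ has no zeros in $D_k^-$, then*
$$\|P(R,\cdot)\|\le\frac{R^n+k^n}{1+k^n}\|P\|.$$
*Equality holds if and only if $P(z)=c(z^n+\omega k^n)$ with $c\neq0$ and $|\omega|=1$.*

Together with (1.2), this answers the question of Boas for all $n$, all $k>1$ and all $R\ge 1$ outside the interval $k^2<R<4^{1/n}k^2$. In particular, for fixed $k>1$ and $R>k^2$, the conjecture holds in every degree $n\ge\log4/\log(R/k^2)$.

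The exceptional interval cannot be removed.

**Theorem 2.2.** *In each of the following cases there is a polynomial of degree $n$, with all its zeros on $T_k$, for which* (1.4) *is false.*

(i) *$n\ge10$ is even, $k\ge3$, and $R>k^2$ is sufficiently close to $k^2$ (depending on $n$ and $k$).*

(ii) *$k>1$ is arbitrary, $R^n=Lk^{2n}$ with $1<L<L(k)$, and $n$ is even and sufficiently large (depending on $k$ and $L$). Here $L(k)>1$ depends only on $k$, and $L(k)>1.36$ for all $k$ sufficiently close to $1$.*

*Remark* 2.1. Both conditions in (2.1) are best possible apart from the value of the absolute constant. By (ii), the number $4$ in the first condition cannot be replaced by $1.36$. Taking $n=10$, $k=3$ in (i) and replacing $P(z)$ by $P(z^m)$ gives counterexamples with $k^n=3^{10}$ in every degree $n=10m$. So the number $4$ in the second condition cannot be replaced by $3^{10}$.

We do not find the exact constant when (2.1) fails. The following corollary shows that it is always close to the conjectured one.

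**Corollary 2.1.** *If $P\in\mathcal P_n$ has no zeros in $D_k^-$, $k>1$, then for every $R>k^2$*
$$\|P(R,\cdot)\|\le\Big(1+\frac1{4k^n}\Big)\frac{R^n+k^n}{1+k^n}\|P\|.$$

*Remark* 2.2. Let $r=p/w$, where $w(z)=\prod_{j=1}^n(z-a_j)$, $|a_j|>1$, and $p\in\mathcal P_n$ has no zeros in $D_k^-$. For $k$ and $R$ as in Theorem 2.1, we get
$$|r(Rz)|\le\frac{R^n+k^n}{1+k^n}\,\frac{\|w\|}{|w(Rz)|}\,\|r\|,\qquad z\in T_1,\ w(Rz)\ne0.$$
We do not claim that this is sharp for finite poles, but it tends to the sharp inequality as the poles tend to infinity. The bound in [14] tends instead to (1.3). For fixed $k$ and $R$, the constant in (1.3) exceeds the sharp one by a factor asymptotic to $\big((kR+k^2)/(kR+1)\big)^n$ as $n\to\infty$.

Theorem 2.1 will be deduced from the following version of Theorem 1.2 for a strip.

**Theorem 2.3.** *Let $f$ be an entire function of exponential type at most $\sigma$, $\sigma>0$, which is real and bounded on $\mathbb R$. Let $0<h<y$, and suppose that $\sigma(y-h)\ge\log2$ or $\sigma h\le\log2$. Then*
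$$|f(x+iy)|\le\frac{\cosh\sigma y}{\cosh\sigma h}\,M_f(h),\qquad x\in\mathbb R.\tag{2.2}$$
*The inequality is strict for every $x$ unless $f(z)=A\cos(\sigma z+\phi)$ with $A$ and $\phi$ real.*

Equality holds for $f(z)=\cos\sigma z$ at $x=0$. The functions constructed for Theorem 2.2 show that (2.2) does not hold for all $0<h<y$.

We also obtain an extension of the inequality of Boas [6].

**Corollary 2.2.** *Let $f$ be an entire function of exponential type at most $\tau$, $\tau>0$, with $|f|\le1$ on $\mathbb R$ and $\limsup_{s\to+\infty}s^{-1}\log|f(is)|=0$. Suppose $f$ has no zeros in $\operatorname{Im}z>-\kappa$, where $\kappa>0$. Let $v>2\kappa$, and suppose that $\tau(v-2\kappa)\ge\log4$ or $\tau\kappa\le\log4$. Then*
$$|f(x-iv)|\le\frac{e^{\tau v}+e^{\tau\kappa}}{1+e^{\tau\kappa}},\qquad x\in\mathbb R.$$
*Equality holds at $x=0$ for $f(z)=(e^{i\tau z}+e^{\tau\kappa})/(1+e^{\tau\kappa})$.*

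## 3. Lemmas and Proofs

Let $\mathcal E$ be the class of entire functions of exponential type at most $1$ which are real and bounded on $\mathbb R$. By the Phragmén–Lindelöf principle [5, Chapter 6], every $f\in\mathcal E$ satisfies $M_f(y)\le e^{|y|}M_f(0)$. Since $M_f$ is even, the three lines theorem gives $M_f(0)\le M_f(h)$ for all $h$.

The first three lemmas are classical.

**Lemma 3.1.** *Suppose $p\in\mathcal P_n$ has no zeros in $D_1^-$, and let $p^*(\zeta)=\zeta^n\overline{p(1/\bar\zeta)}$. Then $|p^*|\le|p|$ for $|\zeta|\le1$ and $|p|\le|p^*|$ for $|\zeta|\ge1$. If $|p(\zeta)|=|p^*(\zeta)|$ at a point off $T_1$, then $p^*/p$ is constant.*

This holds because $p^*/p$ is a finite Blaschke product, possibly constant.

**Lemma 3.2** ([5, Theorem 7.8.1]). *Let $g$ be an entire function of exponential type with no zeros in $\operatorname{Im}z>0$, and suppose that*
$$\limsup_{s\to+\infty}s^{-1}\log|g(-is)|\le\limsup_{s\to+\infty}s^{-1}\log|g(is)|.$$
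*Then $|g(\bar z)|\le|g(z)|$ for $\operatorname{Im}z>0$.*

**Lemma 3.3.** *If $f\in\mathcal E$ and $y>0$, then $|\operatorname{Im}f(x+iy)|\le M_f(0)\sinh y$.*

*Proof.* Integrate $f(x+z)/((z^2+y^2)\cos z)$ over the squares with vertices $m\pi(\pm1\pm i)$, $m\to\infty$. On these squares $f(x+z)/\cos z$ is uniformly bounded. With $x_j=(j+\frac12)\pi$, the residue theorem gives
$$\operatorname{Im}f(x+iy)=\sum_{j\in\mathbb Z}\frac{y\cosh y}{x_j^2+y^2}\,(-1)^jf(x+x_j).$$
The choice $f=\sin$, $x=0$ shows that $\sum_j y\cosh y/(x_j^2+y^2)=\sinh y$. $\square$

We now come to the interpolation formula. Proving sharp inequalities by such formulas is an idea of M. Riesz [13]. The formula below uses two arithmetic progressions of nodes, whose relative position will be chosen according to the argument of the value being estimated.

In Lemmas 3.4–3.7 we fix $0<h<y$ and put
$$t=y-h,\qquad G(\lambda)=\frac{\cosh\lambda y}{\cosh\lambda h}=\cosh\lambda t+\sinh\lambda t\,\tanh\lambda h,\qquad C=G(1)>1.$$
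Given $a\in[-\pi/2,\pi/2]$, define $b\in(-\pi/2,\pi/2)$ by $C\sin b=\sin a$. The set of nodes is
$$X=\{x\in\mathbb R:C\sin x=\sin a\}=(b+2\pi\mathbb Z)\cup(\pi-b+2\pi\mathbb Z).$$
On $X$ we have $|\cos x|=\cos b>0$. The weights are
$$\mu(x)=\frac1{\cos x}\int_0^1G(\lambda)\cos\big(a+\lambda(x-a)\big)\,d\lambda,\qquad x\in X.$$
Finally, for non-real $z$, let $E(z)=\overline{\cos z}/|\cos z|$.

**Lemma 3.4.** *We have $\sum_{x\in X}|\mu(x)|<\infty$ and $\sum_{x\in X}\mu(x)=C$. For every $f\in\mathcal E$,*
$$\operatorname{Re}\big\{E(a+iy)f(a+iy)\big\}=\sum_{x\in X}\mu(x)\operatorname{Re}\big\{E(x+ih)f(x+ih)\big\}.\tag{3.1}$$

*Proof.* For $\beta\in\{b,\pi-b\}$ and $0\le\lambda\le1$, put
$$\Phi_\beta(\lambda)=\frac{e^{i\beta}e^{i\lambda a}G(1-\lambda)+e^{-i(1-\lambda)a}G(\lambda)}{2\cos\beta}.$$
Substituting $1-\lambda$ for $\lambda$ in the first term, we find that
$$\int_0^1\Phi_\beta(\lambda)e^{-i\lambda x}\,d\lambda=\mu(x),\qquad x\in\beta+2\pi\mathbb Z.$$
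The function $e^{-i\lambda\beta}\Phi_\beta(\lambda)$ is smooth on $[0,1]$. Its values at $0$ and $1$ are
$$\frac{Ce^{i\beta}+e^{-ia}}{2\cos\beta}\qquad\text{and}\qquad\frac{e^{ia}+Ce^{-i\beta}}{2\cos\beta},$$
and these agree because $C\sin\beta=\sin a$. Hence its Fourier series converges to it absolutely on $[0,1]$, that is,
$$\Phi_\beta(\lambda)=\sum_{x\in\beta+2\pi\mathbb Z}\mu(x)e^{i\lambda x}.$$
Adding the identities for $\beta=b$ and $\beta=\pi-b$ gives
$$\sum_{x\in X}\mu(x)e^{i\lambda x}=e^{i\lambda a}G(1-\lambda),\qquad0\le\lambda\le1.\tag{3.2}$$
At $\lambda=0$ this says that $\sum\mu(x)=C$. Replacing $\lambda$ by $1-\lambda$ and conjugating, we also get
$$\sum_{x\in X}\mu(x)e^{-i(1-\lambda)x}=e^{-i(1-\lambda)a}G(\lambda),\qquad0\le\lambda\le1.\tag{3.3}$$

For $z=u+iv$ consider the linear functional
$$\ell_z(f)=\frac{f(z)\cos\bar z+f(\bar z)\cos z}{2\cosh v}.$$
Let $e_\lambda(z)=e^{i\lambda z}$. Since $\sinh v\sinh\lambda v=\cosh v\cosh\lambda v-\cosh(1-\lambda)v$, we have
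$$\begin{aligned}\ell_z(e_\lambda)&=e^{i\lambda u}\Big(\cos u\cosh\lambda v-i\,\frac{\sin u}{\cosh v}\sinh v\sinh\lambda v\Big)\\&=e^{-i(1-\lambda)u}\cosh\lambda v+i\,\frac{\sin u}{\cosh v}\,e^{i\lambda u}\cosh(1-\lambda)v.\end{aligned}$$
By the definition of $X$, the quotient $\sin u/\cosh v$ has the same value $c=\sin a/\cosh y$ at $a+iy$ and at all the points $x+ih$, $x\in X$. Therefore (3.2) and (3.3) show that
$$\ell_{a+iy}(f)=\sum_{x\in X}\mu(x)\,\ell_{x+ih}(f)\tag{3.4}$$
for $f=e_\lambda$, $0\le\lambda\le1$. As $\ell_z(e_{-\lambda})=\overline{\ell_z(e_\lambda)}$, this extends to $-1\le\lambda\le1$.

Now let $f\in\mathcal E$ and $0<\eta<1$. The function $f_\eta(z)=f((1-\eta)z)\sin(\eta z)/(\eta z)$ has type at most $1$ and is square integrable on $\mathbb R$. By the Paley–Wiener theorem, $f_\eta=\int_{-1}^1g(\lambda)e_\lambda\,d\lambda$ with $g$ integrable. So (3.4) holds for $f_\eta$ by Fubini's theorem. The functions $f_\eta$ are uniformly bounded on the lines $\operatorname{Im}z=\pm h$ and tend to $f$ pointwise as $\eta\to0$. By dominated convergence, (3.4) holds for $f$.

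Finally, $|\cos z|^2=\cosh^2v-\sin^2u$. Thus at each of the points in (3.4),
$$\ell_z(f)=\sqrt{1-c^2}\,\operatorname{Re}\{E(z)f(z)\}.$$
Since $|c|<1$, we obtain (3.1). $\square$

**Lemma 3.5.** *If, for some $s>0$,*
$$\int_0^1|G''-sG|\,d\lambda<G'(1)\cos b,$$
*then $\mu(x)>0$ for all $x\in X$.*

*Proof.* Put $\xi=x-a$ and $\theta(\lambda)=a+\lambda\xi$. We have $G(0)=1$ and $G'(0)=0$, so two integrations by parts give
$$\int_0^1G''\cos\theta\,d\lambda=G'(1)\cos x+\xi(C\sin x-\sin a)-\xi^2\int_0^1G\cos\theta\,d\lambda.$$
The middle term vanishes for $x\in X$. Consequently,
$$(\xi^2+s)\mu(x)=G'(1)-\frac1{\cos x}\int_0^1(G''-sG)\cos\theta\,d\lambda>0.\qquad\square$$

The next two lemmas use the function
$$\rho(\lambda):=G''(\lambda)-t^2G(\lambda)=\frac{2h}{\cosh^2\lambda h}\big(t\cosh\lambda t-h\sinh\lambda t\,\tanh\lambda h\big),\tag{3.5}$$
which satisfies
$$\int_0^1\rho\,d\lambda=G'(1)-t^2\int_0^1G\,d\lambda.\tag{3.6}$$

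**Lemma 3.6.** *If $t\ge\log2$, then $\int_0^1|\rho|\,d\lambda<G'(1)\sqrt{1-C^{-2}}$.*

*Proof.* Let $\gamma(u)=(u\tanh u)'$. Then
$$\gamma'(u)=\frac{2(1-u\tanh u)}{\cosh^2u}.$$
Let $u_0$ be the positive root of $u\tanh u=1$. On $[0,\infty)$ the function $\gamma$ increases to $\gamma(u_0)=u_0$ and then decreases to $1$. Since $e^{12/5}>11$, we have $\tanh\frac65>\frac56$, and hence $u_0<\frac65$. In particular,
$$G'(1)=C(y\tanh y-h\tanh h)\le\tfrac65\,tC,$$
and so
$$G'(1)\big(1-\sqrt{1-C^{-2}}\big)\le\frac{6t}{5\big(C+\sqrt{C^2-1}\big)}.$$
Write $\rho_-=\max(-\rho,0)$, so that $|\rho|=\rho+2\rho_-$. By (3.6), it is enough to prove that
$$t\int_0^1G\,d\lambda-\frac2t\int_0^1\rho_-\,d\lambda>\frac{6}{5\big(C+\sqrt{C^2-1}\big)}.\tag{3.7}$$
Since $t\cosh\lambda t\ge\lambda^{-1}\sinh\lambda t$, formula (3.5) gives
$$\rho(\lambda)\ge h\gamma'(\lambda h)\,\frac{\sinh\lambda t}{\lambda},\qquad 0<\lambda\le1.\tag{3.8}$$

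Suppose first that $h\le u_0$. Then $\rho_-=0$ by (3.8). As $G(\lambda)\ge\cosh\lambda t$, the left side of (3.7) is at least $\sinh t\ge\frac34$. The right side is at most $\frac65e^{-t}\le\frac35$.

Suppose next that $h>u_0$, so that $\tanh h>1/u_0>\frac56$. From (3.8) and $\lambda^{-1}\sinh\lambda t\le\sinh t$ we get
$$\int_0^1\rho_-\,d\lambda\le\sinh t\int_{u_0}^\infty(-\gamma'(u))\,du=(u_0-1)\sinh t<\tfrac15\sinh t.$$
Also $\sinh\lambda t\ge\lambda t$ and $\tanh\lambda h\ge\lambda\tanh h$, whence $G(\lambda)\ge\cosh\lambda t+\frac56t\lambda^2$. The left side of (3.7) is therefore at least
$$\Big(1-\frac2{5t}\Big)\sinh t+\frac{5t^2}{18}.$$
This expression increases for $t\ge\log2$ and equals $0.450\ldots$ at $t=\log2$. On the other hand, $C\ge\frac54+\frac56\cdot\frac34>\frac53$. Hence $C+\sqrt{C^2-1}>3$, and the right side of (3.7) is less than $0.4$. $\square$

**Lemma 3.7.** *If $h\le\log2$, then there is $s>0$ such that*
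$$\int_0^1|G''-sG|\,d\lambda<G'(1)\Big(1-\frac{\cosh^2h}{1+C^2}\Big)^{1/2}.$$

*Proof.* By (3.5),
$$\frac{\rho(\lambda)}{G(\lambda)}=\frac{2h}{\cosh^2\lambda h}\cdot\frac{t-h\tanh\lambda t\,\tanh\lambda h}{1+\tanh\lambda t\,\tanh\lambda h}.$$
For $0\le\lambda\le1$ we have $\cosh\lambda h\le\frac54$, $\tanh\lambda h\le\frac35$ and $\tanh\lambda t\le t$. The last denominator lies between $1$ and $C$. Since $\frac{16}{25}(1-\frac35\log2)>0.37$, it follows that
$$2htq\le\frac\rho G\le2ht,\qquad\text{where }q=\frac{0.37}{C}.$$
Take $s=t^2+4htq/(1+q)$. Then
$$|G''-sG|=\Big|1-\frac{4htq}{1+q}\cdot\frac G\rho\Big|\,\rho\le\frac{1-q}{1+q}\,\rho,$$
and $\int_0^1\rho\,d\lambda<G'(1)$ by (3.6). The lemma follows because
$$1-\Big(\frac{1-q}{1+q}\Big)^2=\frac{4q}{(1+q)^2}\ge\frac{1.48}{1.37^2\,C}>\frac{25}{32\,C}\ge\frac{\cosh^2h}{1+C^2}.\qquad\square$$

*Proof of Theorem 2.3.* The case $f\equiv0$ is trivial. After scaling we may assume that $\sigma=1$ and $M_f(h)=1$. Suppose that $|f(z_0)|\ge C$ at some point with $\operatorname{Im}z_0=y$. We must show that $|f(z_0)|=C$ and that $f$ has the stated form.

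As $a$ runs over $[-\pi/2,\pi/2]$, the point $\cos(a+iy)$ describes half of an ellipse centred at the origin. So, after replacing $f$ by a real translate of $f$ or of $-f$, we may assume that
$$z_0=a+iy,\qquad|a|\le\pi/2,\qquad f(z_0)/\cos z_0>0.$$
We use the nodes and weights belonging to this $a$, and claim that all the weights are positive.

If $t\ge\log2$, the claim follows from Lemmas 3.5 and 3.6, because $|\sin b|\le1/C$.

If $h\le\log2$, then Lemma 3.3 and $M_f(0)\le1$ give
$$\frac{|\sin a|\sinh y}{\sqrt{\cosh^2y-\sin^2a}}=\frac{|\operatorname{Im}\cos z_0|}{|\cos z_0|}=\frac{|\operatorname{Im}f(z_0)|}{|f(z_0)|}\le\frac{\sinh y}{C}.$$
Thus $(1+C^2)\sin^2a\le\cosh^2y$, which means that $\sin^2b\le\cosh^2h/(1+C^2)$. The claim now follows from Lemmas 3.5 and 3.7.

By Lemma 3.4,
$$|f(z_0)|=\sum_{x\in X}\mu(x)\operatorname{Re}\{E(x+ih)f(x+ih)\}\le\sum_{x\in X}\mu(x)=C.$$
This proves (2.2). Since $|f(z_0)|\ge C$, it also forces $E(x+ih)f(x+ih)=1$ for every $x\in X$.

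The modulus $d=|\cos(x+ih)|$ is the same for all $x\in X$. Hence $F(z)=f(z)-d^{-1}\cos z$ vanishes at all the points $x\pm ih$, $x\in X$. The number $n_F(r)$ of its zeros in $|z|\le r$ is therefore at least $4r/\pi-O(1)$. But $|F(z)|=O(e^{|\operatorname{Im}z|})$, so if $F\not\equiv0$, Jensen's formula would give
$$\int_1^r\frac{n_F(u)}u\,du\le\frac{2r}\pi+O(1),$$
a contradiction. Thus $F\equiv0$. $\square$

*Proof of Theorem 2.1.* We use the standard passage to a self-inversive polynomial, as in de Bruijn [7]. Put $p(\zeta)=P(k\zeta)$, and choose $\zeta_0$ with $|\zeta_0|=R/k$ and $|p(\zeta_0)|=\|P(R,\cdot)\|$. Multiplying $P$ by a unimodular constant, we may assume that $p(\zeta_0)$ and $p^*(\zeta_0)$ have the same argument.

Let $Q=(p+p^*)/2$. By Lemma 3.1,
$$|Q(\zeta_0)|\ge\|P(R,\cdot)\|,\qquad|Q(\zeta)|\le\|P\|\quad\text{for }|\zeta|=1/k.$$
Since $Q^*=Q$, the function $f(z)=e^{-inz/2}Q(e^{iz})$ is real on $\mathbb R$. It is bounded there and has type at most $\sigma=n/2$. With $h=\log k$ and $y=\log(R/k)$, condition (2.1) is exactly the hypothesis of Theorem 2.3.

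We have $M_f(h)\le k^{n/2}\|P\|$. If $e^{iz_0}=\zeta_0$, then $\operatorname{Im}\bar z_0=y$ and $|Q(\zeta_0)|=(R/k)^{n/2}|f(\bar z_0)|$. Therefore
$$\|P(R,\cdot)\|\le|Q(\zeta_0)|\le R^{n/2}\,\frac{(R/k)^{n/2}+(k/R)^{n/2}}{k^{n/2}+k^{-n/2}}\,\|P\|=\frac{R^n+k^n}{1+k^n}\|P\|.$$

Suppose equality holds. Then $p^*(\zeta_0)=p(\zeta_0)$, so $p=p^*=Q$ by Lemma 3.1. Moreover $f(z)=A\cos(nz/2+\phi)$ by Theorem 2.3. Hence $P(z)=c(z^n+\omega k^n)$ with $|\omega|=1$. Conversely, these polynomials give equality. $\square$

*Proof of Corollary 2.1.* By Theorem 2.1 we may assume that $k^n>4$ and $R^n=k^{2n}e^u$ with $0<u<\log4$. Consider
$$\chi(u)=\log\frac{\|P(k^2e^{u/n},\cdot)\|}{\|P\|},\qquad\psi(u)=\log\frac{k^{2n}e^u+k^n}{1+k^n}.$$
The function $\chi$ is convex by Hadamard's three circles theorem. For $u\ge0$,
$$\psi''(u)=\frac{k^ne^u}{(1+k^ne^u)^2}\le k^{-n}.$$
We have $\chi\le\psi$ at $u=0$ by (1.2), and at $u=\log4$ by Theorem 2.1. Hence on $[0,\log4]$,
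$$\chi(u)-\psi(u)\le\frac{u(\log4-u)}{2k^n}\le\frac{(\log4)^2}{8k^n}<\frac{31}{128\,k^n}.$$
It remains to note that $\log(1+x/4)\ge x/4-x^2/32\ge31x/128$ for $x=k^{-n}\le1/4$. $\square$

*Proof of Corollary 2.2.* By the Phragmén–Lindelöf principle, $|f(z)|\le1$ in the upper half-plane and $|f(z)|\le e^{\tau|\operatorname{Im}z|}$ in the lower one. So $g(z)=e^{-i\tau z/2}f(z-i\kappa)$ satisfies $|g(z)|\le e^{\tau\kappa}e^{\tau|\operatorname{Im}z|/2}$, while $\limsup_{s\to+\infty}s^{-1}\log|g(is)|=\tau/2$. Thus Lemma 3.2 applies to $g$.

Put $y=v-\kappa$ and $z_0=x-iy$. Multiplying $f$ by a unimodular constant, we may assume that $g(z_0)g(\bar z_0)\ge0$. The function $F(z)=\frac12\big(g(z)+\overline{g(\bar z)}\big)$ is real and bounded on $\mathbb R$, and has type at most $\tau/2$. By Lemma 3.2,
$$M_F(\kappa)\le M_g(\kappa)\le e^{\tau\kappa/2},\qquad|F(\bar z_0)|=|F(z_0)|\ge|g(z_0)|=e^{-\tau y/2}|f(x-iv)|.$$
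Theorem 2.3, with $\sigma=\tau/2$ and $h=\kappa$, now gives
$$|f(x-iv)|\le e^{\tau v/2}\,\frac{\cosh(\tau y/2)}{\cosh(\tau\kappa/2)}=\frac{e^{\tau v}+e^{\tau\kappa}}{1+e^{\tau\kappa}}.\qquad\square$$

The counterexamples are small perturbations of $z^n+k^n$. They exist as soon as a discrete analogue of one of the weights $\mu(x)$, with $a=0$, is negative. Below, $\sum''$ denotes a sum over $-N\le\nu\le N$ in which the two end terms are halved.

**Lemma 3.8.** *Let $n=2N$, $k>1$ and $R>k^2$. Put $h=\log k$ and $y=\log(R/k)$, and let $\vartheta=2\pi m/N$ with $m$ an integer. If*
$$S:={\sum}''\,\frac{\cosh\nu y}{\cosh\nu h}\cos\nu\vartheta<0,$$
*then* (1.4) *fails for some polynomial of degree $n$ with all its zeros on $T_k$.*

*Proof.* For $\varepsilon>0$ put
$$f_\varepsilon(z)=\cos Nz-\varepsilon\varphi(z),\qquad\varphi(z)={\sum}''\,\frac{\cos\nu\vartheta}{\cosh\nu h}\cos\nu z.$$
On the line $z=x+ih$, the modulus of $\cos Nz$ attains its maximum exactly at $x_j=j\pi/N$, $j\in\mathbb Z$. At these points $\cos Nz=(-1)^j\cosh Nh$.

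For an integer $l$, the sum $\sum''\cos(\nu l\pi/N)$ equals $2N$ if $2N$ divides $l$, and $0$ otherwise. Hence
$$\operatorname{Re}\varphi(x_j+ih)=\frac12{\sum}''\Big(\cos\frac{\nu(j+2m)\pi}N+\cos\frac{\nu(j-2m)\pi}N\Big)$$
is non-negative for all $j$, and is zero for odd $j$. So the continuous periodic function
$$H(x)=\operatorname{Re}\big\{\varphi(x+ih)\,\overline{\cos N(x+ih)}\big\}$$
satisfies $H(x_j)\ge0$ for all $j$. Uniformly in $x$,
$$|f_\varepsilon(x+ih)|^2=|\cos N(x+ih)|^2-2\varepsilon H(x)+O(\varepsilon^2).$$
For any $\eta>0$ we have $H>-\eta$ in a neighbourhood of the points $x_j$. Outside this neighbourhood the first term stays below $\cosh^2Nh$ by a fixed amount. Therefore
$$M_{f_\varepsilon}(h)\le\cosh Nh+o(\varepsilon),\qquad\varepsilon\to0^+.$$
On the other hand, $f_\varepsilon(\pm iy)=\cosh Ny+\varepsilon|S|$. For small $\varepsilon>0$ we thus have
$$\frac{f_\varepsilon(\pm iy)}{M_{f_\varepsilon}(h)}>\frac{\cosh Ny}{\cosh Nh}.$$

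Define $P\in\mathcal P_n$ by $P(ke^{iz})=e^{iNz}f_\varepsilon(z)$. For small $\varepsilon$ the real numbers $f_\varepsilon(x_j)$ alternate in sign, so $P$ has $n$ distinct zeros on $T_k$. Finally,
$$\frac{P(R)}{\|P\|}=R^N\,\frac{f_\varepsilon(-iy)}{M_{f_\varepsilon}(h)}>R^N\,\frac{\cosh Ny}{\cosh Nh}=\frac{R^n+k^n}{1+k^n}.\qquad\square$$

*Proof of Theorem 2.2.* We keep the notation of Lemma 3.8 and put $\delta=y-h=\log(R/k^2)$. For $\nu\ge0$,
$$\frac{\cosh\nu y}{\cosh\nu h}=e^{\nu\delta}-\frac{2\sinh\nu\delta}{k^{2\nu}+1}.$$
With $\zeta=e^{\delta+i\vartheta}$ we have $\zeta^N=e^{N\delta}$ and
$${\sum}''e^{|\nu|\delta}\cos\nu\vartheta=\operatorname{Re}\Big\{(\zeta^N-1)\frac{\zeta+1}{\zeta-1}\Big\}.$$
Consequently,
$$S=\frac{(e^{N\delta}-1)\sinh\delta}{\cosh\delta-\cos\vartheta}-4\sum_{\nu=1}^Nc_\nu\,\frac{\sinh\nu\delta\,\cos\nu\vartheta}{k^{2\nu}+1},\tag{3.9}$$
where $c_\nu=1$ for $\nu<N$ and $c_N=\frac12$.

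(i) Here $N\ge5$. Take $\vartheta=2\pi/N$, so that $\cos\vartheta\ge\cos(2\pi/5)>0.3$. By (3.9),
$$\lim_{\delta\to0^+}\frac S\delta=-4\sum_{\nu=1}^Nc_\nu\,\frac{\nu\cos\nu\vartheta}{k^{2\nu}+1}.$$
The first term of the last sum exceeds $0.3/(k^2+1)$. For $k\ge3$ it outweighs all the others, because
$$(k^2+1)\sum_{\nu\ge2}\frac\nu{k^{2\nu}}\le10\sum_{\nu\ge2}\frac\nu{9^\nu}=\frac{85}{288}<0.3.$$
So $S<0$ for all small $\delta>0$, and Lemma 3.8 applies.

(ii) For $0<\theta<\pi$ define
$$\Lambda(k,\theta)=1+4(1-\cos\theta)\sum_{\nu=1}^\infty\frac{\nu\cos\nu\theta}{k^{2\nu}+1},\qquad L(k)=\Big(\sup_{0<\theta<\pi}\Lambda(k,\theta)\Big)^2.$$
The series is continuous in $\theta$ and positive at $\theta=0$, so $L(k)>1$.

Let $1<L<L(k)$, and choose $\theta$ with $\Lambda(k,\theta)>\sqrt L$. If $R^n=Lk^{2n}$, then $e^{N\delta}=\sqrt L$, so $\delta\to0$ as $N\to\infty$. Choose integers $m=m(N)$ such that $\vartheta=2\pi m/N\to\theta$. Since $\sinh\nu\delta\le\nu\delta\sqrt L$ for $\nu\le N$, dominated convergence in (3.9) gives
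$$\lim_{N\to\infty}\frac S\delta=\frac{\sqrt L-\Lambda(k,\theta)}{1-\cos\theta}<0.$$
Thus Lemma 3.8 applies for all large $N$.

It remains to estimate $L(k)$ for $k$ near $1$. Take $\theta=\log k$ and let $k\to1^+$. By convergence of Riemann sums,
$$\Lambda(k,\log k)\to1+2\int_0^\infty\frac{u\cos u}{e^{2u}+1}\,du=\frac{\pi^2\cosh(\pi/2)}{4\sinh^2(\pi/2)}=1.169\ldots.$$
The integral is evaluated by differentiating, at $\omega=1$, the classical formula
$$\int_0^\infty\frac{\sin\omega u}{e^{2u}+1}\,du=\frac1{2\omega}-\frac{\pi}{4\sinh(\pi\omega/2)}.$$
Since $1.169^2>1.36$, we have $L(k)>1.36$ for all $k$ sufficiently close to $1$. $\square$
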